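# THE PRICE OF SCORE TAMING: COMPARING TAMEDMALA WITH MALA ON EVERY TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TamedMALA modifies the Metropolis-adjusted Langevin algorithm (MALA) by replacing each score coordinate $g_i$ with $g_i/\sqrt{1+\delta g_i^2/c^2}$, where $\delta$ is the proposal variance. On smooth product targets this is known to lose a target-dependent amount of stationary efficiency. We ask how large the loss can be. For every density in every dimension, we prove that the root-mean-square rejection probability of TamedMALA is at most $C(1+c^{-2})$ times the sum of those of MALA at variances $\delta$ and $\delta/2$, with $C$ absolute. No smoothness, convexity, independence or moment assumption is made, and the half step cannot be omitted. For smooth targets we also find the exact worst case of the leading Hastings variance: taming multiplies it by at most

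$$1+\frac{180}{7c^2}+\frac{1500}{7c^4}.$$

This value is approached by smoothing a density with a zero of order five. In particular, $c=8$ retains at least 88% of MALA's limiting efficiency on every regular i.i.d. target.

## 1 INTRODUCTION

MALA proposes a Gaussian move centered at $x+\frac\delta2g(x)$, where $g=\nabla\log\pi$, and can stall where the score is very large (Roberts & Tweedie, 1996). Anonymous (2026) proposed the coordinate-wise tamers

$$\mathcal T_{\delta,c,p,\gamma}(g_i)=\frac{g_i}{(1+\delta^\gamma|g_i|^p/c^p)^{1/p}},\qquad \gamma>0,\ p\ge1,\ c>0,\tag{1}$$

and named the case $p=2$, $\gamma=1$ TamedMALA. For a product of $d$ copies of a fixed smooth density, they showed that TamedMALA keeps the $d^{-1/3}$ scaling of Roberts & Rosenthal (1998) and pays a nonnegative penalty in the constant.

That penalty contains the sixth moment of the score, whereas MALA's own constant is built from derivatives of the score. A score that is large but nearly constant is harmless to MALA and is heavily distorted by taming. One might therefore expect targets on which MALA works well and TamedMALA does not. Since a safeguard is chosen before the target is understood, this raises a question: *how much can taming cost on the worst possible target?*

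The cost turns out to be bounded. Let $h(\delta)$ denote the Hellinger distance between a stationary MALA proposal and its time reversal. Up to a factor $\sqrt2$, this is the root-mean-square rejection probability. Our main estimate is

$$\boxed{\ \mathbb E_\pi\Big[1\wedge\delta^3\sum_i g_i^6\Big]\le C\,\big(h(\delta)+h(\delta/2)\big)^2\ }$$

for every target in every dimension. The left side controls the total change that taming makes to the proposal. Thus MALA's own acceptance behavior certifies that the tamer is nearly inactive.

We prove three things. First, the estimate above gives a finite-step comparison of the two samplers that covers dependent, singular and nonsmooth targets. For large $c$ it also has a converse: taming cannot improve the stationary scaling exponent. Second, we compute the supremum of the asymptotic penalty over all regular targets. Third, we show what the comparison depends on. It holds within (1) exactly when $\gamma=p/2\ge1$, and it is false if MALA is inspected at only one step size.

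## 2 RELATED WORK AND POSITIONING

**Bounded drifts.** Truncated and tamed Langevin drifts appear in Roberts & Tweedie (1996) and Brosse et al. (2019). Plecháč & Simpson (2019) show that the spectral gap of a tamed MALA is insensitive to bounded rough perturbations of the potential. The closest work is Anonymous (2026), whose Theorem 4.2 and Proposition 4.3 give the scaling limit and the penalty formula for a fixed smooth factor. Their interacting and singular targets are examined only numerically. Theorem 4.2 below applies to all of them.

**Comparisons through scaling limits.** Vogrinc et al. (2022) compare Langevin, Barker and other locally balanced proposals through target-dependent constants. Vogrinc & Kendall (2021) and Crucinio et al. (2025) find different exponents for particular rough or nonsmooth products. Dobson et al. (2026) give a general treatment of products based on an expansion of the Hastings error. These works compute the rate of each sampler on a given product. We compare two samplers without knowing either rate, and we know of no earlier comparison of tamed and untamed MALA that is uniform in the target and the dimension.

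**Tools.** The interpretation of rejection as a distance from reversibility is standard; see Billera & Diaconis (2001) and, for MALA, Chewi et al. (2021). Bounding a sixth power of a first derivative by third-order quantities through integration by parts goes back to the thin-film inequalities of Bernis (1996) and Grün (2001). Our proof of the sharp constant follows that pattern. The finite-step theorem needs a substitute that uses no derivatives and no moments.

## 3 SETTING

Let $\pi$ be any probability density on $\mathbb R^D$ and let $g:\mathbb R^D\to\mathbb R^D$ be Borel. In applications $g$ is the score, extended arbitrarily where the score is undefined. Section 4.1 uses no relation between $g$ and $\pi$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 3.1 The two samplers

For independent $X\sim\pi$ and $Z\sim N(0,I_D)$, MALA proposes

$$Y=X+\frac\delta2g(X)+\sqrt\delta\,Z.$$

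TamedMALA replaces each $g_i$ by $\mathcal T_{\delta,c,2,1}(g_i)$. For either sampler, let $F$ be the density of $(X,Y)$ and set $F^\top(x,y)=F(y,x)$. The proposal is accepted with probability $\alpha=1\wedge e^{-\Delta}$, where $\Delta=\log(F/F^\top)$.

### 3.2 Measuring rejection

Write $\mathsf d(P,Q)=\|\sqrt P-\sqrt Q\|_{L^2}$ for the Hellinger distance, and define

$$h=\mathsf d(F,F^\top),\qquad A=\mathbb E[\alpha]=\int F\wedge F^\top.$$

By symmetry, $h^2=2\,\mathbb E(1-\sqrt\alpha)^2$. Hence

$$\tfrac12\,\mathbb E(1-\alpha)^2\le h^2\le2\,\mathbb E(1-\alpha)^2.$$

The affinity $\int\sqrt{FF^\top}=1-h^2/2$ is multiplicative over independent factors. The usual inequalities between Hellinger distance and total variation give

$$1-A\le h,\qquad \tfrac12(1-h^2/2)^2\le A\le1-h^2/2.\tag{2}$$

We write $h(\delta),A(\delta)$ for MALA and $h_c(\delta),A_c(\delta)$ for TamedMALA, and put

$$\bar h(\delta)=h(\delta)+h(\delta/2),\qquad M(\delta)=\mathbb E\Big[1\wedge\delta^3\sum_{i=1}^Dg_i(X)^6\Big].$$

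## 4 THEORY

### 4.1 The cost of taming is bounded on every target

**Theorem 4.1 (Acceptance controls the score).** *For all $D$, $\pi$, $g$ and $\delta>0$,*

$$M(\delta)\le C\,\bar h(\delta)^2.$$

Both sides have order $D\delta^3$ for the standard Gaussian when $D\delta^3$ is small, so the estimate has the correct order in both the dimension and the step size.

**Theorem 4.2 (Universal comparison).** *For all $D$, $\pi$, $g$ and $\delta,c>0$,*

$$\boxed{\ h_c(\delta)\le C(1+c^{-2})\,\bar h(\delta).\ }\tag{3}$$

*Moreover,*

$$|h_c(\delta)-h(\delta)|\le C\,\bar h(c^{-4/3}\delta).\tag{4}$$

For large $c$, (4) bounds the effect of taming by MALA's error at a much smaller step size. The proof also covers hard clipping of each coordinate at $c/\sqrt\delta$. It covers radial taming on blocks of size $m$ as well, with $c^2$ replaced by $c^2/m$.

On products, the comparison is informative at every acceptance level.

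**Corollary 4.3 (Taming never forces a smaller order of step size).** *Let the target be $\pi_d^{\otimes d}$, with $g$ acting identically and separately on each factor. The density $\pi_d$ and its dimension are arbitrary. If $a=\liminf_dA(\delta_d)A(\delta_d/2)>0$, then*

$$\liminf_{d\to\infty}A_c(\delta_d)\ge\tfrac12\,a^{C(1+c^{-4})}>0.$$

For the converse, fix $\delta_0>0$ and write $\|f\|_\nu=\sup_{0<\delta\le\delta_0}\delta^{-\nu/2}f(\delta)$. By (2), a factor with $\|h\|_\nu<\infty$ supports proposal variance of order $d^{-1/\nu}$ on its $d$-fold product.

**Corollary 4.4 (The exponents agree).** *There is an absolute $c_0$ such that, if $c\ge c_0$, $\nu\ge1$ and $\mathbb E\|g(X)\|^2<\infty$, then $\|h\|_\nu$ and $\|h_c\|_\nu$ are both finite or both infinite. When they are finite,*

$$\big|\,\|h_c\|_\nu-\|h\|_\nu\big|\le C\,c^{-2\nu/3}\,\|h\|_\nu.$$

This includes singular targets such as $\pi(x)\propto x_1^2e^{-\|x\|^2/2}$.

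### 4.2 The exact worst case on regular targets

**Assumption 4.5 (Regular target).** *The target is $\pi\propto e^{-V}$ with $g=-\nabla V$. The potential $V$ is $C^4$, its derivatives up to order four grow at most polynomially, and $\pi$ has finite moments of all orders.*

Put $v=\nabla V$. As $\delta\to0$, Taylor expansion gives $\delta^{-3/2}\Delta\to\alpha_0$ for MALA and $\delta^{-3/2}\Delta\to\alpha_0+\beta_c$ for TamedMALA, where

$$\alpha_0=\frac14\langle Z,\nabla^2V\,v\rangle-\frac1{12}\nabla^3V[Z,Z,Z],\qquad\beta_c=\frac1{2c^2}\sum_iZ_iv_i^3.$$

Let $\Sigma_0=\mathbb E\alpha_0^2$ and $\Sigma_c=\mathbb E(\alpha_0+\beta_c)^2$. For i.i.d. products of a one-dimensional regular density, the optimally tuned limiting squared-jump speed of TamedMALA is $(\Sigma_0/\Sigma_c)^{1/3}$ times that of MALA (Anonymous, 2026, Proposition 4.3).

**Theorem 4.6 (Sharp penalty).** *For every $D\ge1$ and $c>0$, the supremum over targets on $\mathbb R^D$ satisfying Assumption 4.5 is*

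$$\boxed{\ \sup_\pi\frac{\Sigma_c}{\Sigma_0}=1+\frac{180}{7c^2}+\frac{1500}{7c^4}.\ }\tag{5}$$

*It is approached, for all $c$ simultaneously, by products of $\pi_n(x)\propto(1+x^2)^{5/2}e^{-x^2/(2n^2)}$ as $n\to\infty$.*

Dependence between coordinates therefore does not worsen the extremal ratio. After rescaling by $n$, the extremizing densities converge to a multiple of $|x|^5e^{-x^2/2}$.

### 4.3 Only $\gamma=p/2\ge1$ is uniformly safe

**Proposition 4.7 (Classification).** *Fix $c$, $p$ and $\gamma$, and let $h_{\mathcal T}$ denote $h$ for the tamer (1). There is a finite $K$ with $h_{\mathcal T}(\delta)\le K\bar h(\delta)$ for all targets and all $\delta>0$ if and only if $\gamma=p/2\ge1$. In every other case the bound fails among one-dimensional Gaussians.*

At $\gamma=1$, every $p$ preserves the $d^{-1/3}$ law for a fixed regular factor. Only $p=2$ has a cost that is uniform over targets.

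### 4.4 One step size is not enough

**Proposition 4.8 (The half step is needed).** *Fix $c>0$. There are one-dimensional targets satisfying Assumption 4.5 along which $h(2)\to0$ while $h_c(2)$ has a positive limit. Consequently there are regular product targets along which $A(2)\to1$ and $A_c(2)\to0$.*

**Proof overview.** Appendix A proves the results of Section 4.1. Theorem 4.1 has three steps. (i) We bisect a MALA proposal by a Brownian bridge. Near-reversibility at both step sizes implies that the second half is almost a MALA proposal, although it uses the old drift. The change in drift is therefore small and nearly centered in any direction chosen from the starting point. (ii) A scalar inequality produces a statistic $T$ with $T(x,y)+T(y,x)\le0$. Apart from a term containing the change in drift, its conditional mean is proportional to $\delta^3\sum_ig_i^6$, with large coordinates clipped. (iii) A nearly symmetric law cannot give such a statistic a substantial positive bias. Appendices B and C prove the remaining results.

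## 5 EXAMPLES

Table 1 compares (5) with the product targets $V(x)=x^k/k$ for $k=2,4,6$. The entries follow from (13) and (14) below and the recursion $\mathbb E|X|^{a+k}=(a+1)\mathbb E|X|^a$. No simulation is involved.

**Table 1:** Limiting efficiency $(\Sigma_0/\Sigma_c)^{1/3}$ of TamedMALA relative to MALA.

| Target | $\Sigma_c/\Sigma_0-1$ | $c=2$ | $c=4$ | $c=8$ | $c=16$ |
|---|---|---|---|---|---|
| Gaussian | $12c^{-2}+60c^{-4}$ | 0.505 | 0.796 | 0.940 | 0.985 |
| Quartic | $(756c^{-2}+4620c^{-4})/47$ | 0.447 | 0.748 | 0.922 | 0.979 |
| Sextic | $(3276c^{-2}+20748c^{-4})/185$ | 0.432 | 0.732 | 0.915 | 0.977 |
| **Worst case** | $(180c^{-2}+1500c^{-4})/7$ | **0.363** | **0.662** | **0.883** | **0.968** |

The last row allows $c$ to be chosen in advance from a tolerated loss. The value $c=8$, which the tuner of Anonymous (2026) selects on the sextic target, loses less than 12% on any regular i.i.d. target.

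## 6 DISCUSSION AND LIMITATIONS

The constant in (5) is sharp, but it concerns the leading order in $\delta$. The constant produced by our finite-step proof is very large, and we have not tried to optimize it. For dependent targets, (3) is informative only when $\bar h$ is below a small threshold independent of the target.

The comparison is linear for the root-mean-square rejection probability. For the mean rejection probability, passing through (2) costs a square root. The converse in Corollary 4.4 is proved only for large $c$ and square-integrable $g$. Finally, all results concern one proposal at stationarity, and they make no claim about mixing times or recovery from atypical states.

## 7 CONCLUSION

If MALA is rarely rejected at a step size and at half that step size, then coordinate-wise taming barely changes its stationary proposal. This holds for every target, with constants independent of dimension. On regular targets the largest asymptotic penalty is the explicit quantity (5), so the stationary cost of the safeguard can be bounded before the target is known.

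## A PROOF DETAILS

In Sections A.1–A.3 we divide the space variable by $\sqrt{\delta/2}$, so that the two proposal variances become $1$ and $2$. Hellinger distances are unchanged. The proposal of variance $1$ is

$$Y=X+b(X)+Z,$$

where $b$ is $\sqrt{\delta/8}$ times the original $g$. Let $F$ be the density of $(X,Y)$, and set $\eta=2h(1)+h(2)$. We apply $\mathsf d$ to random vectors through their laws. Recall that $\mathsf d$ does not increase under a Markov kernel.

### A.1 Bisecting a proposal

**Lemma A.1.** *Let $G\sim N(0,I_D)$ be independent of $(X,Z)$. Then*

$$\mathsf d\big((X,\,G+b(Y)-b(X)),\ (X,G)\big)\le\eta.$$

*Proof.* Put $Y_2=Y+b(X)+G=X+2b(X)+(Z+G)$. This is a MALA proposal of variance $2$, and

$$Y=\tfrac12(X+Y_2)+\tfrac12(Z-G),$$

with $Z-G$ independent of $(X,Y_2)$. The kernel $(x,w)\mapsto\big(\tfrac12(x+w)+N(0,I/2),\,w\big)$ thus sends $(X,Y_2)$ to $(Y,Y_2)$ and sends $(Y_2,X)$ to $(Y,X)$. Therefore $\mathsf d((Y,Y_2),(Y,X))\le h(2)$, and so

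$$\mathsf d\big((Y,Y_2),(X,Y)\big)\le h(2)+h(1).$$

Applying the map $(x,y)\mapsto(x,\,y-x-b(x))$ gives

$$\mathsf d\big((Y,\,G+b(X)-b(Y)),\ (X,Z)\big)\le h(2)+h(1).$$

Since $G$ is independent of $(X,Y)$, exchanging $X$ and $Y$ in the first vector moves its law by at most $h(1)$. ∎

**Lemma A.2.** *Let $u$ be a Borel vector field with $\|u\|\le1$. Put*

$$\xi=\langle u(X),\,b(Y)-b(X)\rangle,\qquad\epsilon=\eta\,(\mathbb E\|u(X)\|^2)^{1/2}+\eta^2.$$

*Then $\mathbb E[1\wedge\xi^2]\le28\epsilon$ and $|\mathbb E[\xi\mathbf 1_{|\xi|\le1}]|\le32\epsilon$.*

*Proof.* For probability laws $P,Q$ and bounded complex $f$, the identity $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$ gives

$$|Pf-Qf|\le2\,\mathsf d(P,Q)\,(Q|f|^2)^{1/2}+\mathsf d(P,Q)^2\|f\|_\infty.$$

Take the two laws of Lemma A.1, with $Q$ the law of $(X,G)$, and

$$f(x,w)=e^{\|u(x)\|^2/2}\big(e^{\mathrm i\langle u(x),w\rangle}-1\big).$$

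Integrating out $G$ shows that $Pf-Qf=\mathbb Ee^{\mathrm i\xi}-1$. Also $Q|f|^2\le e\,\mathbb E\|u(X)\|^2$ and $\|f\|_\infty\le2\sqrt e$. The same argument applies to $\theta u$, so

$$|\mathbb Ee^{\mathrm i\theta\xi}-1|\le4\epsilon,\qquad0\le\theta\le1.$$

Integrating the real part over $\theta$ gives $\mathbb E[1-\sin\xi/\xi]\le4\epsilon$. The first claim follows from $1-\sin t/t\ge(1\wedge t^2)/7$. The second follows from $|\mathbb E\sin\xi|\le4\epsilon$ and $|t\mathbf 1_{|t|\le1}-\sin t|\le1\wedge t^2$. ∎

### A.2 A scalar inequality

For real $a$, let $[a]=\max\{-1,\min\{a,1\}\}$, and define

$$\tau(a,a',z)=\tfrac23[a]^6-\tfrac16[a]^6z^2+[a]^5z+54\,[a]^3(a'-a).$$

**Lemma A.3.** *If $z+z'=-(a+a')$, then $\tau(a,a',z)+\tau(a',a,z')\le0$.*

*Proof.* The claim is invariant under exchanging primed and unprimed variables, and under negating all four. We may therefore assume $a\ge|a'|$. Put $r=[a]$ and $s=[a']$, so that $|s|\le r\le1$ and $a-a'\ge r-s\ge0$. Let $E=(r^3-s^3)(a-a')$. Since $r^2+rs+s^2\ge\frac34r^2$,

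$$E\ge\tfrac34r^2(r-s)^2.$$

After dropping $-\frac16s^6z'^2$ and substituting for $z'$, the sum in the lemma is at most

$$\Big\{(r^5-s^5)z-\tfrac16r^6z^2\Big\}+\Big\{\tfrac23(r^6+s^6)-s^5(a+a')\Big\}-54E.$$

As $0\le r^5-s^5\le5r^4(r-s)$, the first bracket is at most $\frac{75}2r^2(r-s)^2\le50E$. It remains to bound the second bracket by $4E$.

If $s\ge0$, then $a+a'\ge2s$ and $r^3-s^3\le3(a-a')$. The bracket is then at most

$$\tfrac23(r^6-2s^6)\le\tfrac43(r^3-s^3)^2\le4E.$$

If $s<0$, then $E\ge r^3a$, and the bracket is at most $\frac43r^6+r^5a\le\frac73r^3a\le4E$. ∎

### A.3 Proof of Theorem 4.1

Put

$$r_i(x)=[b_i(x)],\qquad N(x)^2=\sum_ir_i(x)^6,\qquad\mu=\mathbb E[1\wedge N(X)^2].$$

Since $1\wedge N^2=1\wedge\sum_ib_i^6$, we have $M(\delta)\le512\mu$. As $\eta\le2\bar h(\delta)$, it suffices to prove $\mu\le C\eta^2$.

Apply Lemma A.2 with $u_i=r_i^3/(1\vee N)$. Then $\|u\|=1\wedge N$ and $\epsilon=\eta\sqrt\mu+\eta^2$. Let $\mathcal G=\{|\xi|\le1\}$, viewed as a set of pairs $(x,y)$. Applying the lemma also to $u\mathbf 1_{N\le1}$, we obtain

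$$\mathbb E[1\wedge\xi^2]\le28\epsilon,\qquad\big|\mathbb E[\xi\mathbf 1_{\mathcal G}\mathbf 1_{N\le1}]\big|\le32\epsilon.\tag{6}$$

Here and below, $N$ and $r_i$ are evaluated at $X$.

**The statistic.** Define

$$T(x,y)=\sum_i\tau\big(b_i(x),\,b_i(y),\,y_i-x_i-b_i(x)\big).$$

Lemma A.3 gives $T+T^\top\le0$ everywhere. At $(X,Y)$,

$$T=T_0+54(1\vee N)\xi,\qquad T_0=\sum_i\big(\tfrac23r_i^6-\tfrac16r_i^6Z_i^2+r_i^5Z_i\big).$$

**A lower bound from near-symmetry.** Let $\mathcal G^\top$ be the reflection of $\mathcal G$. By $T+T^\top\le0$ and Cauchy–Schwarz,

$$\int_{\mathcal G\cap\mathcal G^\top}\sqrt{FF^\top}\le\int\sqrt{Fe^{-T/4}\mathbf 1_{\mathcal G}}\,\sqrt{F^\top e^{-T^\top/4}\mathbf 1_{\mathcal G^\top}}\le\mathbb E[e^{-T/4}\mathbf 1_{\mathcal G}].$$

Since $\sqrt{FF^\top}\le\frac32F+\frac12(\sqrt{F^\top}-\sqrt F)^2$, the rest of the affinity is at most

$$2\int_{\mathcal G^c}\sqrt{FF^\top}\le3\,\mathbb P(\mathcal G^c)+h(1)^2.$$

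The full affinity is $1-h(1)^2/2$, and $h(1)^2\le\epsilon$. With (6), this gives

$$1-C\epsilon\le\mathbb E[e^{-T/4}\mathbf 1_{\mathcal G}].\tag{7}$$

**The Gaussian part.** For $0\le a<\frac12$ and real $t$,

$$\log\mathbb Ee^{aZ_1^2+tZ_1}=-\tfrac12\log(1-2a)+\frac{t^2}{2(1-2a)}\le\frac{a+t^2/2}{1-2a}.$$

Take $a=\lambda r_i^6/6$ and $t=-\lambda r_i^5$ with $0\le\lambda\le\frac12$. The right side is at most $\frac65(\frac16+\frac14)\lambda r_i^6=\frac12\lambda r_i^6$. The $Z_i$ are independent given $X$, so

$$\mathbb E[e^{-\lambda T_0}\mid X]\le e^{-\lambda N^2/6}.$$

Set $W=e^{-T_0/4}$. Since $\mathbb E[T_0\mid X]=N^2/2$, we also have $\mathbb E[W\mid X]\ge1-N^2/8$. Using $1-e^{-1/24}>1/25$, we conclude that

$$\mathbb EW\le1-\frac\mu{25},\qquad\mathbb E[W^2\mid X]\le e^{-N^2/12},\qquad\mathbb E[(W-1)^2\mid X]\le\frac{N^2}4.\tag{8}$$

**The change in drift.** With $k=\frac{27}2(1\vee N)$, we have $e^{-T/4}=We^{-k\xi}$. Hence

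$$\mathbb E[e^{-T/4}\mathbf 1_{\mathcal G}]\le\mathbb EW+\mathbb E\big[W(e^{-k\xi}-1)\mathbf 1_{\mathcal G}\big].\tag{9}$$

On $\mathcal G\cap\{N\le1\}$, $k=\frac{27}2$ and

$$W(e^{-k\xi}-1)\le-\tfrac{27}2\xi+C\xi^2+C|W-1||\xi|.$$

By (6), (8) and Cauchy–Schwarz, this set contributes at most $C\epsilon+C\sqrt{\mu\epsilon}$ to the last term of (9).

On $\mathcal G\cap\{N>1\}$, the integrand is at most $Wke^k|\xi|$. On $\{N>1\}$,

$$\mathbb E[W^2k^2e^{2k}\mid X]\le k^2e^{27N-N^2/12}\le C.$$

Since $\mathbb P(N>1)\le\mu$, Cauchy–Schwarz and (6) bound this contribution by $C\sqrt{\mu\epsilon}$.

**Conclusion.** Combining these bounds with (7)–(9) gives

$$\mu\le C\epsilon+C\sqrt{\mu\epsilon}.$$

Thus $\mu\le C\epsilon=C(\eta\sqrt\mu+\eta^2)$, and hence $\mu\le C\eta^2$. ∎

### A.4 Proof of Theorem 4.2

Return to the original units. Let $\tilde g$ be the tamed score, and let $F$ and $F_c$ be the densities of $(X,Y)$ for the two samplers at variance $\delta$. From $1-(1+t)^{-1/2}\le t/2$ we get

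$$\delta\|g-\tilde g\|^2\le\frac{\delta^3}{4c^4}\sum_ig_i^6.\tag{10}$$

This is the only property of the tamer that we use. It also holds for hard clipping. For radial taming on blocks of size $m$, it holds with an extra factor $m^2$ by Hölder's inequality.

The formula for the affinity of two Gaussians gives

$$\mathsf d(F_c,F)^2=2\,\mathbb E\big[1-e^{-\delta\|g-\tilde g\|^2/32}\big]\le2M(c^{-4/3}\delta).$$

Transposition preserves $\mathsf d$, so the triangle inequality yields

$$|h_c(\delta)-h(\delta)|\le2\sqrt{2M(c^{-4/3}\delta)}.\tag{11}$$

Theorem 4.1 at variance $c^{-4/3}\delta$ gives (4). Using $M(c^{-4/3}\delta)\le(1\vee c^{-4})M(\delta)$ and Theorem 4.1 at variance $\delta$ gives (3). ∎

### A.5 Proofs of the corollaries

*Corollary 4.3.* Let $h$ and $h_c$ refer to one factor, and $A$ and $A_c$ to the product. By (2) and multiplicativity, $A(t)\le e^{-dh(t)^2/2}$. Therefore

$$\limsup_d\,d\,\big(h(\delta_d)^2+h(\delta_d/2)^2\big)\le2\log(1/a).$$

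By (3), $\limsup_dd\,h_c(\delta_d)^2\le C(1+c^{-4})\log(1/a)$. In particular $h_c(\delta_d)\to0$. The claim follows from $A_c(\delta_d)\ge\frac12(1-h_c(\delta_d)^2/2)^{2d}$. ∎

*Corollary 4.4.* Put $\theta=c^{-4/3}$ and $h^*(t)=\sup_{s\le t}h(s)$. By (4), there is an absolute $K\ge1$ such that

$$|h_c(t)-h(t)|\le Kh^*(\theta t).\tag{12}$$

Choose $c_0$ so that $K\sqrt\theta\le\frac12$ for $c\ge c_0$. If $\|h\|_\nu<\infty$, then (12) gives $\|\,|h_c-h|\,\|_\nu\le K\theta^{\nu/2}\|h\|_\nu$, which implies the stated bound.

Suppose instead that $B=\|h_c\|_\nu<\infty$. Since $M(t)\le t\,\mathbb E\|g\|^2$ and $\nu\ge1$, (11) gives $h^*(t)=O(\sqrt t)$ as $t\to0$. For $t\le\delta_0$, (12) gives

$$h^*(t)\le Bt^{\nu/2}+Kh^*(\theta t).$$

After $j$ iterations the remainder is $K^jh^*(\theta^jt)=O(2^{-j})$. Letting $j\to\infty$ shows that $h^*(t)\le2Bt^{\nu/2}$, so $\|h\|_\nu<\infty$. ∎

## B THE SHARP CONSTANT

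### B.1 Upper bound in Theorem 4.6

Let $\mathcal Lf=\langle v,\nabla f\rangle-\sum_j\partial_j^2f$. Under Assumption 4.5, a cutoff argument justifies

$$\mathbb E[v_i\phi]=\mathbb E[\partial_i\phi],\qquad\mathbb E[\phi\,\mathcal Lf]=\mathbb E\langle\nabla\phi,\nabla f\rangle$$

for all the polynomially growing functions used below.

The first Hermite component of $\nabla^3V[Z,Z,Z]$ is $3\sum_{i,j}Z_i\partial_j^2v_i$. The remainder is orthogonal to it and has conditional variance $6\|\nabla^3V\|_F^2$. The first component of $\alpha_0$ is therefore $\frac14\sum_iZ_i\mathcal Lv_i$, and

$$\Sigma_0=\sum_i\sigma_i,\qquad\sigma_i=\tfrac1{16}\mathbb E(\mathcal Lv_i)^2+\tfrac1{24}\mathbb E\|\nabla^2v_i\|_F^2.\tag{13}$$

Put $S_i=\mathbb Ev_i^6$ and $U_i=\mathbb E[v_i^2\|\nabla v_i\|^2]$. Since $\mathbb E[v_i^3\mathcal Lv_i]=3U_i$,

$$\Sigma_c-\Sigma_0=\sum_i\Big(\frac{3U_i}{4c^2}+\frac{S_i}{4c^4}\Big).\tag{14}$$

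For $D=1$ this is the penalty formula of Anonymous (2026).

Fix $i$, drop the index, and write $f=v_i$ and $f'=\partial_if$. First,

$$S=5\,\mathbb E[f^4f']\le5\sqrt{SU},\qquad\text{so}\qquad S\le25U.\tag{15}$$

Next, integration by parts gives

$$U=\mathbb E[f'\|\nabla f\|^2]+2\,\mathbb E[f\langle\nabla f,\nabla f'\rangle],$$

$$\mathbb E[ff'\mathcal Lf]=\mathbb E[f'\|\nabla f\|^2]+\mathbb E[f\langle\nabla f,\nabla f'\rangle].$$

Subtracting,

$$U=\mathbb E[ff'\mathcal Lf]+\mathbb E[f\langle\nabla f,\nabla f'\rangle].\tag{16}$$

Choose $\phi=(4ff'+f^3)/15$ and $w=\frac25f\nabla f$. Then $\mathbb E\|w\|^2=\frac4{25}U$, and (15) gives

$$(\mathbb E\phi^2)^{1/2}\le\frac{4\sqrt U+\sqrt S}{15}\le\frac35\sqrt U.$$

We have $(\mathcal Lf)^2\ge2\phi\,\mathcal Lf-\phi^2$ and $\|\nabla^2f\|_F^2\ge\|\nabla f'\|^2\ge2\langle w,\nabla f'\rangle-\|w\|^2$. Substituting into (13) and using (16),

$$\sigma\ge\frac U{30}+\frac{\mathbb E[f^3\mathcal Lf]}{120}-\frac{9U}{400}-\frac U{150}=\frac7{240}U.$$

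Thus $U_i\le\frac{240}7\sigma_i$ and $S_i\le\frac{6000}7\sigma_i$. Since $v$ cannot vanish identically, this also shows that $\Sigma_0>0$. Substitution in (14) proves the upper bound.

### B.2 Sharpness

For $\pi_n$ we have $v(x)=-5x/(1+x^2)+x/n^2$, and Assumption 4.5 holds. For $|x|\ge1$ and $j=0,1,2$, uniformly in $n\ge1$,

$$v^{(j)}(x)=\frac{d^j}{dx^j}\Big(-\frac5x\Big)+O\big(|x|^{-1-j}(x^{-2}+x^2/n^2)\big).$$

For the leading term $-5/x$, one has $v'=5/x^2$, $v''=-10/x^3$ and $vv'-v''=-15/x^3$. Multiply the integrands of $S$, $U$ and $\Sigma_0$ by the unnormalized density. On $|x|\ge1$, each then has the form

$$\frac\kappa{|x|}\,e^{-x^2/(2n^2)}\Big(1+O\big(x^{-2}+(x/n)^2+(x/n)^{12}\big)\Big),$$

with, respectively,

$$\kappa=5^6,\qquad\kappa=5^4,\qquad\kappa=\frac{225}{16}+\frac{100}{24}=\frac{875}{48}.$$

The region $|x|\le1$ contributes $O(1)$, so each integral is $2\kappa\log n+O(1)$. Hence $U/\Sigma_0\to240/7$ and $S/\Sigma_0\to6000/7$, which gives (5) for $D=1$. Taking $D$ independent copies leaves $\Sigma_c/\Sigma_0$ unchanged. ∎

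## C NECESSITY OF THE HYPOTHESES

### C.1 Proof of Proposition 4.7

If $\gamma=p/2\ge1$, then $(1+|t|^p)^{1/p}\le(1+t^2)^{1/2}$ shows that (10) holds. The proof of Theorem 4.2 then applies.

For the converse, take $\pi=N(0,\delta/\lambda)$ and rescale it to a standard Gaussian. The proposal becomes $Y=X-\frac\lambda2\tilde v(X)+\sqrt\lambda Z$, where

$$\tilde v(x)=x\big(1+|\sqrt\lambda\,x/\kappa|^p\big)^{-1/p},\qquad\kappa=c\,\delta^{1/2-\gamma/p}.$$

Its Hastings error is

$$\Delta=\tfrac12(Y^2-X^2)-\tfrac12(Y-X)\big(\tilde v(X)+\tilde v(Y)\big)+\tfrac\lambda8\big(\tilde v(Y)^2-\tilde v(X)^2\big).$$

Recall that $h^2=2\,\mathbb E(1-e^{-\Delta_+/2})^2$. For MALA, $\Delta=\frac\lambda8(Y^2-X^2)$, so $\bar h=O(\lambda^{3/2})$ as $\lambda\to0$. For any proposal, if $\lambda^{-\nu/2}\Delta$ converges almost surely to a limit that is positive with positive probability, then Fatou's lemma gives $\liminf\lambda^{-\nu/2}h>0$.

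Suppose $\gamma=p/2<1$. Then $\kappa=c$ and

$$\lambda^{-(p+1)/2}\Delta\to\frac{ZX|X|^p}{pc^p}.$$

Since $p+1<3$, it follows that $h_{\mathcal T}/\bar h\to\infty$.

Suppose $\gamma\ne p/2$. Holding $\lambda$ fixed, vary $\delta$ so that $\kappa\to0$. Then $\bar h$ is unchanged and $\tilde v\to0$ pointwise. By Scheffé's lemma, $h_{\mathcal T}$ tends to its value for the random-walk proposal. For that proposal $\lambda^{-1/2}\Delta\to XZ$. Letting $\lambda\to0$ afterwards shows that $h_{\mathcal T}/\bar h$ is unbounded. ∎

### C.2 Proof of Proposition 4.8

For $n\ge2$, choose a smooth $1$-periodic function $\psi_n$ with $|\psi_n|\le1$ and $\psi_n(t)=t$ on $[0,1-n^{-2}]$. Set

$$V_n(x)=\frac{x^2}4+\frac{x\,\psi_n(nx)}{2n}.$$

Each $V_n$ satisfies Assumption 4.5. By dominated convergence, the normalized densities tend pointwise to the $N(0,2)$ density $\varphi_2$. By Borel–Cantelli on bounded intervals, almost every $x$ satisfies $\psi_n'(nx)=1$ for all large $n$. Therefore $V_n'(x)\to x$ almost everywhere.

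At $\delta=2$, the densities of $(X,Y)$ for MALA and TamedMALA converge almost everywhere, and hence in $L^1$, to

$$\varphi_2(x)\varphi_2(y)\qquad\text{and}\qquad\varphi_2(x)\varphi_2(y-w(x)),\quad w(x)=x-\frac x{\sqrt{1+2x^2/c^2}}.$$

The first limit is symmetric. The second is not, because under it $\mathbb EY^2=2+\mathbb Ew(X)^2>\mathbb EX^2$. Thus $h(2)\to0$, while $h_c(2)$ has a positive limit.

Finally, take $d_n$ independent copies, with $d_n\to\infty$ slowly enough that $d_nh(2)^2\to0$. The affinity of the product tends to $1$ for MALA and to $0$ for TamedMALA. By (2), so do the acceptance rates. ∎
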